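\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tg}{\operatorname{tag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\win}{\operatorname{win}}

\begin{document}

\title{Almost Strong Consistency with Many Writers:\\
Staleness Bounds for One-Round-Trip Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A replicated register that answers every operation in one round-trip must in
general return stale values. Wei, Huang, Cao and Lu showed that with a single
writer every read can be kept within the latest 2 versions, and asked whether
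this remains possible with several writers. We study $W$ writers and $n$
asynchronous replicas, of which $t$ may crash, where $1\le t<n/2$. We give an
algorithm with one-round-trip reads and writes that is
$\lfloor(5W-1)/2\rfloor$-atomic. With a second read rule it is $(W+1)$-atomic
when $n>2Wt$ and $W\ge2$. We also prove lower bounds for deterministic
one-round-trip algorithms with sufficiently many readers. They show that
2-atomicity is impossible for all $W\ge2$, which answers the question above, and
that staleness at least $W+1$ is unavoidable if $t\ge W$ or $n\le3t$. For
$t\ge W$ the optimal staleness lies between $W+1+\lfloor Wt/n\rfloor$ and
$W+1+9Wt/n$, and it equals $W+1$ if also $n>2Wt$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Storage systems replicate data in order to survive failures, and must then choose
how much latency to pay for consistency. An atomic register can be emulated on
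crash-prone replicas with two round-trips per operation \cite{ABD,LS}. One
round-trip does not suffice when there are many readers or several writers
\cite{DGLV,HHW}. A system that insists on one round-trip can instead aim at
\emph{$k$-atomicity} \cite{AAB05}, which lets a read return any of the latest $k$
versions.

Wei, Huang, Cao and Lu \cite{WHCL} took this route under the name \emph{almost
strong consistency}. Their main theorem states that the 2AM algorithm, whose
operations take one round-trip, emulates a 2-atomic \emph{single-writer} register
when a minority of the replicas may crash. They left open whether one round-trip
also suffices for 2-atomic multi-writer registers.

The multi-writer guarantees that we know of use two-round-trip writes. With $W$
writers, the construction of Aiyer, Alvisi and Bazzi \cite{AAB06}, applied to 2AM,
gives $k=3W-1$. Ouyang, Huang, Wei and Lu \cite{OHWL} prove a bound quadratic in
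$W$ for the standard quorum algorithm without write-back. We know of no earlier
bound on $k$ for several writers when both operations take one round-trip.

In this paper we bound the best such $k$ from both sides. Let there be $n$
replicas, of which $t$ may crash, with $1\le t<n/2$.

First, we extend the theorem of \cite{WHCL} to any number of writers
(Theorem~\ref{thm:upper}). With one-round-trip reads and writes we achieve
\[
 k=\Big\lfloor\frac{5W-1}{2}\Big\rfloor \ \text{ if } n>2t,
 \qquad\text{and}\qquad k=W+1 \ \text{ if } n>2Wt .
\]
For $W=1$, each statement is the 2-atomicity bound of \cite{WHCL}. For $W\ge2$,
each is smaller than $3W-1$ and saves a round-trip per write. The algorithm ranks
a write \emph{after} its round-trip, using the acknowledgments, and the next
request of the same writer delivers the result.

Second, we prove lower bounds for all deterministic one-round-trip algorithms with
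sufficiently many readers (Theorem~\ref{thm:lower}). One of them is
\[
 k\ \ge\ \min\{W,t\}+1+\lfloor Wt/n\rfloor .
\]
Thus $W+1$ is the exact optimum when $t\ge W$ and $n>2Wt$. We also show that
$k\ge W+1$ when $n\le3t$, and that $k\ge3$ whenever $W\ge2$. The last bound answers
the question of \cite{WHCL} in the negative, even if only one replica may crash.

All our results concern worst-case staleness. We do not extend the probabilistic
analysis of \cite{WHCL}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} gives the
algorithm and its correctness proof, and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} lists
what remains open.

\section{Almost Strong Consistency with Many Writers}\label{sec:model}

\subsection{System Model}

The system has $n$ replicas, writers $1,\dots,W$, and an arbitrary number of
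readers. These processes are distinct and communicate by asynchronous messages,
which may be reordered. Messages between correct processes eventually arrive. Any
number of clients and at most $t$ replicas may crash, where $1\le t<n/2$. A
\emph{quorum} is a set of $n-t$ replicas.

We consider one register with an infinite value domain. Steps occur at distinct
times of a global clock that the processes cannot read. An operation $o$ is invoked
at time $o_{st}$ and, if it finishes, returns at time $o_{ft}$. We write $o\prec o'$
if $o_{ft}<o'_{st}$. Each client runs one operation at a time. The $\ell$-th write
of writer $i$ is denoted $(i,\ell)$. A fictitious write $w_0$ of the initial value
precedes everything.

\begin{definition}\label{def:fast}
An emulation is \textbf{fast} if it is deterministic and every operation proceeds
as follows. On invocation, the client sends a request to each replica. A replica
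replies in the step in which it receives the request. The client returns when it
has $n-t$ replies.
\end{definition}

Messages and states are unrestricted, and read requests may change the state of a
replica. Further messages may be sent, but no operation waits for them. An
algorithm that sometimes returns on fewer replies can be made to wait for $n-t$,
since this only removes precedences.

\subsection{Bounded Staleness in Terms of $k$-Atomicity}

\begin{definition}[\cite{AAB05,WHCL}]\label{def:k}
An emulation is \textbf{$k$-atomic} if, in every execution, the finished
operations and some of the unfinished writes can be arranged in a sequence,
starting with $w_0$, such that
\begin{itemize}
\item {[real-time requirement]} if $o\prec o'$, then $o$ comes before $o'$; and
\item {[weak read-from requirement]} each read returns the value of one of the last
$k$ writes that come before it.
\end{itemize}
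\end{definition}

Let $\kappa(W,n,t)$ be the least $k$ such that a fast $k$-atomic emulation exists
for every number of readers. The main theorem of \cite{WHCL} gives
$\kappa(1,n,t)\le2$.

\section{Achieving $k$-Atomicity in One Round-Trip}\label{sec:upper}

\subsection{The Deferred Ranking Algorithm}

Each replica keeps a vector $V$ with the highest write number it has received from
each writer, and acknowledges a write by sending $V$. From these vectors the writer
builds a \emph{record} of the write. Besides the value, the record contains the
entrywise maximum $M$ of the vectors and an integer $T$. The writer attaches the
record to its next write request. Readers choose among records only.
Algorithm~\ref{alg} gives the code, with $d=\max\{1,n-3t\}$.

\begin{algorithm}[t]
\caption{Deferred ranking. Counters are initially $0$ and records $\bot$. The code
between two waits is one step.}\label{alg}
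\begin{algorithmic}[1]
\Procedure{write}{$v$}\Comment{writer $i$; $\ell$, $T$ and $rec$ persist}
 \State $\ell\gets\ell+1$; send $[\textsc{update},i,\ell,rec]$ to all replicas
 \State wait for $n-t$ replies $V^1,\dots,V^{n-t}$ to this request
 \State $M[j]\gets\max_a V^a[j]$ for each writer $j$
 \State $S\gets\sum_j\big(\text{sum of the $d$ largest of }V^1[j],\dots,V^{n-t}[j]\big)$
 \State $T\gets\max\{T,S\}$; \ $rec\gets(i,\ell,v,M,T)$
 \State send $[\textsc{publish},i,rec]$ to all replicas and \Return
   \Comment{no waiting}
\EndProcedure
\Procedure{read}{}
 \State send $[\textsc{query}]$ to all replicas; wait for $n-t$ replies to this request
 \State for each writer, keep the received record with the highest write number
 \If{there is no record} \Return the initial value\EndIf
 \State \Return the value in the record chosen by the read rule
\EndProcedure
\Procedure{upon}{$msg$}\Comment{replica}
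 \If{$msg$ carries a record of writer $i$ newer than $R[i]$} store it in $R[i]$\EndIf
 \If{$msg=[\textsc{update},i,\ell,\cdot]$} $V[i]\gets\max\{V[i],\ell\}$; reply $V$\EndIf
 \If{$msg=[\textsc{query}]$} reply $R$\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

There are two read rules, and all readers use the same one. Let $J$ be the set of
writers for which the reader has a record. For $j\in J$, let the kept record belong
to the write $y_j=(j,\ell_j)$ and contain the vector $M_j$.

\begin{itemize}
\item \emph{Rule A.} The \emph{parent} of $j\in J$ is the smallest $i\in J$ with
$M_j[i]\le\ell_i-2$, if there is one. We shall see that this defines a forest on
$J$. For a root $j$, let $\omega_j$ be the size of its tree, and let $\miss(j)$ be
the sum of $\omega_i$ over the roots $i$ with $M_j[i]<\ell_i$. Choose $y_j$ for the
smallest root $j$ that minimizes $\miss(j)$.
\item \emph{Rule B.} A write with record $(i,\ell,v,M,T)$ has the \emph{tag}
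$(T,i,\ell)$. Choose the lexicographically largest tag.
\end{itemize}

Tags increase strictly along the writes of one writer. We give $w_0$ a tag smaller
than all others.

Unlike 2AM, this algorithm makes a write readable only when its record arrives,
which is after the write returns. The \textsc{publish} message shortens that delay
and is not needed for the staleness bounds. If a writer crashes before its last
record reaches a replica, that write is never read. Definition~\ref{def:k} allows
this, and the bounds below account for such writes.

\subsection{Correctness Proof of the Algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is a fast emulation for $W$ writers and any number of readers.
\begin{enumerate}
\item[(a)] If $n>2t$, then with Rule A it is $\lfloor(5W-1)/2\rfloor$-atomic.
\item[(b)] If $n>3t$, then with Rule B it is $k$-atomic for
\[
 k=W+\max\Big\{1,\Big\lfloor\frac{(4W-6)\,t}{n-3t}\Big\rfloor\Big\}.
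\]
\end{enumerate}
In particular, $\kappa(W,n,t)\le W+1$ whenever $n>2Wt$.
\end{theorem}

The algorithm is fast by inspection. The last statement follows from (a) if $W=1$.
If $W\ge2$ it follows from (b), because $n>2Wt$ gives $n-3t>(2W-3)t$.

Fix an execution. A replica \emph{holds} the write $u=(j,\ell)$ if its vector has
$V[j]\ge\ell$. Let $N_\tau(u)$ be the number of replicas, crashed or not, that hold
$u$ at time $\tau$. It is nondecreasing in $\tau$, it is $0$ before $u$ is invoked,
and it is at least $n-t$ once $u$ has finished. For a finished write $x$, let
$c_x(u)$ be the number of its $n-t$ replies that were sent by a replica holding
$u$.

\begin{lemma}\label{lem:basic}
Let $x\ne y$ be finished writes and $u$ a write, all different from $w_0$. Let $r$
be a finished read.
\begin{enumerate}
\item[(i)] If $u\prec x$, then $c_x(u)\ge n-2t$. If $u$ is $x$ or an earlier write of
the same writer, then $c_x(u)=n-t$.
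\item[(ii)] $c_x(y)+c_y(x)\ge n-2t$.
\item[(iii)] If $u=(j,\ell)$ with $\ell\ge2$ and $N_{r_{st}}(u)>t$, then $r$ receives a
record of writer $j$ with number at least $\ell-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two quorums share at least $n-2t$ replicas. This gives the first part of (i), and
the second part is immediate from the code. A replica that answered both $x$ and
$y$ held one of them when it answered the other, which gives (ii). In (iii), some
replica of the quorum of $r$ holds $u$ at time $r_{st}$. It has therefore processed
an update of writer $j$ with a number $\ell'\ge\ell$, and this update carried the
record numbered $\ell'-1$.
\end{proof}

For both rules we build the sequence of Definition~\ref{def:k} in the same way. We
omit unfinished operations, give each finished write $x$ a point
$p(x)\in[x_{st},x_{ft}]$, and put $p(w_0)=-\infty$. Writes are ordered by their
points, and by their tags in case of a tie. A read $r$ that returns $w$ is placed at
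$r_{st}$ if $p(w)<r_{st}$, and immediately after $w$ otherwise. A record is created
only when its write finishes, so $p(w)<r_{ft}$. Every operation is thus placed
inside its own interval, and the real-time requirement holds. It remains to prove
$|Z(r)|\le k-1$, where
\[
 Z(r)=\{x:\ x \text{ is a write ordered after } w \text{ and } p(x)<r_{st}\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Take $p(x)=x_{ft}$ and fix a read $r$. By Lemma~\ref{lem:basic}(iii), a write of
writer $i$ that finishes before $r_{st}$ has number at most $\ell_i+1$ if $i\in J$,
and number $1$ if $i\notin J$. If $J$ is empty, then $|Z(r)|\le W\le2W-1$, which
suffices. Assume that $J$ is not empty.

Let $i$ be the parent of $j$. No reply to $y_j$ showed the write $(i,\ell_i-1)$, so
by Lemma~\ref{lem:basic}(i) this write does not precede $y_j$. It does precede
$y_i$. Hence $y_j$ is invoked before $y_i$. The parent relation is therefore a
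forest, and in each tree the write of the root is invoked last.

By Lemma~\ref{lem:basic}(ii), two distinct roots $i,j$ cannot have both
$M_j[i]<\ell_i$ and $M_i[j]<\ell_j$. Also $M_j[j]=\ell_j$. Summing over roots,
\[
 \sum_j\omega_j\miss(j)\le\sum_{i<j}\omega_i\omega_j\le\binom{|J|}{2}.
\]
Since $\sum_j\omega_j=|J|$, the chosen root $j$ has
$\miss(j)\le\lfloor(W-1)/2\rfloor$.

Let $w=y_j$. If a write $(i,a)$ is invoked before $w_{ft}$, then the writes of $i$
with numbers below $a$ finish before $w_{ft}$ and are not in $Z(r)$. We count the
writes in $Z(r)$ of each writer $i$.

\textsc{Case 1:} \emph{$i=j$ or $i\notin J$.} There is at most one.

\textsc{Case 2:} \emph{$i\in J\setminus\{j\}$, and the root $i'$ of its tree has
$M_j[i']\ge\ell_{i'}$.} Then $y_{i'}$ is invoked before $w_{ft}$, and hence so is
$y_i$. Only the numbers $\ell_i$ and $\ell_i+1$ are possible.

\textsc{Case 3:} \emph{$i$ is one of the remaining $\miss(j)$ writers.} Since $j$ is
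a root, $M_j[i]\ge\ell_i-1$. Only the numbers $\ell_i-1$, $\ell_i$ and $\ell_i+1$ are
possible.

Altogether $|Z(r)|\le1+2(W-1)+\miss(j)\le\lfloor(5W-1)/2\rfloor-1$.
\end{proof}

For Rule B we show that a write outranks few of the writes that have reached at
most $t$ replicas by the time it finishes.

\begin{lemma}\label{lem:hidden}
Let $n>3t$, so that $d=n-3t$. For a finished write $w\neq w_0$, let $X(w)$ be the set
of finished writes $x\ne w_0$ with $\tg(x)<\tg(w)$ and $N_{w_{ft}}(x)\le t$. Then
\[
 |X(w)|\le\max\big\{0,\lfloor(4W-6)t/d\rfloor-1\big\}.
\]
\end{lemma}

\begin{proof}
Let $\tau=w_{ft}$, and let $X\subseteq X(w)$ be a finite set of size $m\ge1$. No
member of $X$ belongs to the writer of $w$, whose earlier writes have finished by
$\tau$ and whose later writes have larger tags. In particular $W\ge2$.

Write $S(x)$ and $T(x)$ for the numbers computed by $x$. The sum of the $d$ largest
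among nonnegative integers $a_1,a_2,\dots$ equals
$\sum_{\ell\ge1}\min\{d,|\{i:a_i\ge\ell\}|\}$. Hence, with $u$ ranging over all
writes other than $w_0$,
\[
 S(x)=\sum_u\min\{d,c_x(u)\}.
\]
Put $\Phi=\sum_u\min\{d,N_\tau(u)\}$. Every write $y$ that has finished by $\tau$ has
$c_y(u)\le N_\tau(u)$ for all $u$, and so $S(y)\le\Phi$. Therefore
\begin{equation}\label{eq:phi}
 S(x)\le T(x)\le T(w)\le\Phi\qquad\text{for all }x\in X .
\end{equation}

Fix $x\in X$. At most $t$ replicas process its request before $\tau$, and $t$
replicas are outside its quorum. Every other replica contributes a reply sent after
$\tau$. Thus
\begin{equation}\label{eq:2t}
 c_x(u)\ge N_\tau(u)-2t\qquad\text{for all }u .
\end{equation}
Define
\[
 D_x(u)=\begin{cases}
 \min\{d,N_\tau(u)\}&\text{if }u\in X,\\
 \min\{d,N_\tau(u)\}-\min\{d,c_x(u)\}&\text{if }u\notin X.
 \end{cases}
\]
Then \eqref{eq:phi} says that $\sum_{u\in X}\min\{d,c_x(u)\}\le\sum_uD_x(u)$.

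If $u$ has not been invoked by $\tau$, then $D_x(u)\le0$. If $u$ has finished by
$\tau$, then $u\notin X$ and \eqref{eq:2t} gives $c_x(u)\ge n-3t=d$, so again
$D_x(u)\le0$. This leaves the writes in progress at $\tau$. Each writer has at most
one, and the writer of $w$ has none. Such a write has $D_x(u)\le t$ if $u\in X$, and
$D_x(u)\le2t$ otherwise, by \eqref{eq:2t}. If it belongs to the writer of $x$ and is
not in $X$, then it is earlier than $x$, because $x$ has not finished by $\tau$. In
that case $D_x(u)\le0$ by Lemma~\ref{lem:basic}(i). Consequently
\begin{equation}\label{eq:row}
 \sum_{u\in X}\min\{d,c_x(u)\}\le t+2t(W-2)=(2W-3)t .
\end{equation}

Now sum \eqref{eq:row} over $x\in X$. By Lemma~\ref{lem:basic}(i) and (ii), each term
with $u=x$ equals $d$, and each unordered pair of distinct writes contributes at
least $d$. Hence $d\,m(m+1)/2\le m(2W-3)t$, that is, $m+1\le(4W-6)t/d$.
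\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
For a finished write $x\ne w_0$, let $h(x)$ be the first time at which more than $t$
replicas hold $x$. Put
\[
 g(x)=\min\{y_{ft}: y\text{ is a finished write with }\tg(y)\ge\tg(x)\},
 \qquad p(x)=\max\{g(x),h(x)\}.
\]
Since $x_{st}<h(x)<x_{ft}$ and $g(x)\le x_{ft}$, we have $p(x)\in[x_{st},x_{ft}]$. Let
$r$ return $w$, and let $x\in Z(r)$.

\textsc{Case 1:} $\tg(x)>\tg(w)$. Write $x=(j,\ell)$. We have $h(x)<r_{st}$. If
$\ell\ge2$, then by Lemma~\ref{lem:basic}(iii) the read receives a tag at least as
large as that of $(j,\ell-1)$, and so $\tg((j,\ell-1))\le\tg(w)$. Thus $x$ is the
first write of its writer whose tag exceeds $\tg(w)$. There are at most $W$ such
writes.

\textsc{Case 2:} $\tg(x)<\tg(w)$. Then $w\ne w_0$, and $p(x)>p(w)$ because ties are
resolved by tags. Since $g(x)\le g(w)\le p(w)$, it follows that $h(x)=p(x)>g(w)$.
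Let $w^*$ be the write that finishes at time $g(w)$. It does not depend on $x$, and
$\tg(w^*)\ge\tg(w)>\tg(x)$. Hence $x\in X(w^*)$.

By Lemma~\ref{lem:hidden}, the two cases give
$|Z(r)|\le W+\max\{0,\lfloor(4W-6)t/d\rfloor-1\}=k-1$.
\end{proof}

\section{Quantifying the Unavoidable Staleness}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $W\ge1$ and $1\le t<n/2$:
\begin{enumerate}
\item[(a)] $\kappa(W,n,t)\ge\min\{W,t\}+1+\lfloor Wt/n\rfloor$;
\item[(b)] $\kappa(W,n,t)\ge1+W/(\lceil n/t\rceil-2)$;
\item[(c)] $\kappa(W,n,t)\ge3$ if $W\ge2$.
\end{enumerate}
\end{theorem}

The proof uses a finite but very large number of readers. Some assumption on this
number is necessary, since for $W=1$ and fewer than $n/t-2$ readers there is a fast
atomic emulation \cite{DGLV}.

We use one external result. In \emph{$e$-set agreement} every process has an input,
every correct process must decide the input of some process, and at most $e$
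different values may be decided. The case $e=1$ is consensus.

\begin{fact}[\cite{BG,HS,SZ}; for $e=1$, \cite{FLP,LA}]\label{fact}
Let $1\le e<N$. No deterministic algorithm solves $e$-set agreement for $N$
asynchronous processes that communicate through atomic read/write registers, if up
to $e$ of them may crash.
\end{fact}

\subsection{Removing the Influence of Readers}

A read may leave traces on the replicas, so reads cannot simply be inserted into an
execution. Our first step removes this difficulty.

Let distinct writes $(i,\ell)$ write distinct fixed values, none of them the initial
value, and identify a value with its write. A \emph{schedule} is a finite sequence
of steps of three kinds:
\begin{itemize}
\item a writer with no write in progress invokes its next write;
\item a replica receives and answers the request of an invoked write, which it has
not received before;
\item a writer receives the replies of a quorum that has answered its current write,
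in a fixed order, and finishes that write.
\end{itemize}
All other messages are delayed. Given deterministic automata for the writers and
replicas, a schedule of length $m$ determines configurations $C_0,\dots,C_m$. A
configuration consists of the local states and the messages in transit.

\begin{lemma}\label{lem:passive}
Let $k\ge\kappa(W,n,t)$ and $B\ge1$. There are deterministic automata for the
writers and replicas, and a function $\val(C,Q)$ that depends only on the quorum $Q$
and the states of its members in $C$, with the following property. For every
schedule with at most $B$ writes and configurations $C_0,\dots,C_m$, there are
distinct writes $\pi_0=w_0,\pi_1,\pi_2,\dots$ and indices
$0=\lambda_0\le\dots\le\lambda_m$ such that, for every $j$:
\begin{enumerate}
\item[(L1)] the set $\{\pi_1,\dots,\pi_{\lambda_j}\}$ contains every write finished
in the first $j$ steps, and only writes invoked in these steps;
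\item[(L2)] for every quorum $Q$, $\val(C_j,Q)$ is one of the last $k$ entries of
$\pi_0,\dots,\pi_{\lambda_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the number of pairs $(\alpha,Q)$ consisting of a schedule with at most
$B$ writes and a quorum. It is finite and does not depend on any algorithm. Put
$L=(WB+1)^P+1$. Take one reader for each triple $(a,Q,c)$, where
$a\in\{1,\dots,L\}$ is called its \emph{layer}, $Q$ is a quorum, and
$c\in\{0,\dots,B\}^Q$. Let $\mathcal A$ be a fast $k$-atomic emulation for these
readers. Each will read at most once and receive nothing beforehand, so its
requests are fixed messages.

For a replica $s$ and $0\le z\le B$, let \emph{block $z$ of $s$} be the list of the
requests to $s$ from all readers $(a,Q,c)$ with $s\in Q$ and $c_s=z$, in a fixed
order of nondecreasing layers. The new writers are those of $\mathcal A$. The new
replica $s$ keeps a state of $\mathcal A$ and the \emph{count} $z$ of write requests
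it has received. On the next write request it first simulates block $z$, discarding
the replies, and then handles the request as in $\mathcal A$.

Given $(\alpha,Q)$, let $c$ be the vector of counts on $Q$ at the end of $\alpha$.
Let each $s\in Q$ go on to process block $c_s$, and let $f_a(\alpha,Q)$ be the value
that reader $(a,Q,c)$ returns on the resulting replies, taken in a fixed order. For
fixed $a$, this value depends only on $Q$ and on the states of its members after
$\alpha$. It is the result of a read in an execution of $\mathcal A$, so it is $w_0$
or one of the $WB$ writes $(i,\ell)$ with $\ell\le B$. By the choice of $L$, there
are layers $a<b$ with $f_a=f_b$. Let $\val$ be this common function.

Given a schedule, build an execution of $\mathcal A$ by adding the blocks to it. In
block $z$ of $s$, the requests of layers at most $a$ are delivered immediately after
the $z$-th write request at $s$, or at the start if $z=0$. The rest of the block is
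delivered immediately before the next write request at $s$, or at the end if there
is none. Each reader is invoked just before the first delivery of one of its
requests. The writers receive the same replies as they do with the new automata.

For each $j$ and $Q$, with $c$ the vector of counts on $Q$ in $C_j$, we let two reads
finish.
\begin{itemize}
\item The \emph{early} read $(a,Q,c)$ returns right after step $j$ and the deliveries
of layers at most $a$ that follow it, unless it has returned already.
\item The \emph{late} read $(b,Q,c)$ returns at the very end. In $C_j$ no replica of
$Q$ has moved past its count in $c$. This read is therefore invoked after step $j$
and after all early reads of $C_0,\dots,C_j$ have returned.
\end{itemize}
Both reads return $\val(C_j,Q)$. All other reads remain unfinished.

Let $\pi_0,\pi_1,\dots$ be the writes of this execution in the order given by
Definition~\ref{def:k}. Let $\lambda_j$ be the largest index of a write that has
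finished in the first $j$ steps or is returned by an early read of
$C_0,\dots,C_j$. A write invoked after step $j$ follows all these writes and reads
in real time, so its index, if it has one, exceeds $\lambda_j$. This proves (L1).
The late read of $(C_j,Q)$ also follows them, so it comes after $\pi_{\lambda_j}$
and returns a write of index greater than $\lambda_j-k$. This index is at most
$\lambda_j$ because the early read returns the same write. This proves (L2).
\end{proof}

From now on we work with these automata, taking $B$ at least as large as the number
of writes used. Let
\[
 F(C)=\{\val(C,Q): Q\text{ is a quorum}\}.
\]
If $C$ and $C'$ differ in the states of at most $t$ replicas, some quorum avoids
those replicas, and so
\begin{equation}\label{eq:overlap}
 F(C)\cap F(C')\ne\emptyset .
\end{equation}

\subsection{Staleness Caused by Concurrent Writes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
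Put $e=\min\{W,t\}$ and $\delta=\lfloor Wt/n\rfloor$, and suppose that
$\kappa(W,n,t)\le k=e+\delta$. We first reach a configuration in which any existing
write may already have $\delta$ successors. From there we solve $e$-set agreement.

\emph{Step 1: An ambiguous past.} Number the replicas $0,\dots,n-1$. Let $y_i$ be
the first write of writer $i$, with indices modulo $W$. Replica $s$ will receive
these $W$ writes in cyclic order, starting with $y_{a(s)}$, where
$a(s)=\lfloor sW/n\rfloor$.

The condition $a(s)\in\{i+1,\dots,i+\delta\}$ confines $s/n$ to a half-open arc of
$\mathbb R/\mathbb Z$ of length $\delta/W\le t/n$. At most $t$ replicas satisfy it.
Choose a quorum $Q_i$ that avoids them. Every replica of $Q_i$ has $y_i$ before
$y_{i+1},\dots,y_{i+\delta}$ in its order.

Define the schedule $\beta_i$ as follows. Invoke all the $y_j$ except
$y_{i+1},\dots,y_{i+\delta}$. Let each replica of $Q_i$ receive its order up to
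$y_i$, and finish $y_i$ with quorum $Q_i$. Invoke the remaining $\delta$ writes, let
all replicas complete their orders, and finish each other $y_j$ with quorum $Q_j$.
Each process takes the same steps in every $\beta_i$. Hence all the $\beta_i$ end in
the same configuration $C^*$.

Call $w_0,y_1,\dots,y_W$ \emph{old} and all later writes \emph{new}. Let a sequence
of steps $\gamma$ lead from $C^*$ to $C$. We claim:
\begin{quote}
$(*)$ If $F(C)$ contains an old write, then fewer than $e$ new writes have finished
in $\gamma$ or belong to $F(C)$.
\end{quote}
If the old write is $y_i$, apply Lemma~\ref{lem:passive} to $\beta_i\gamma$. If it is
$w_0$, use any $i$. By (L1) and (L2), the writes $y_{i+1},\dots,y_{i+\delta}$ and the
new writes in question all occur in the final list $\pi_0,\dots,\pi_{\lambda_m}$.
They were invoked after the old write finished, so by (L1) they come after it. By
(L2), at most $k-1=\delta+e-1$ writes do so. This proves $(*)$.

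\emph{Step 2: Set agreement.} Consider processes $p_0,\dots,p_e$ and one further
process for each replica. They communicate through read/write registers, which hold
the simulated messages and a flag \textit{stop}. At most $e$ processes crash. The
simulation starts in $C^*$, and the roles are these.
\begin{itemize}
\item Process $p_0$ posts its input and then sets \textit{stop}.
\item For $1\le j\le e$, process $p_j$ posts its input, simulates $e$ writes of writer
$j$, and then sets \textit{stop}. It abandons this role if it finds \textit{stop}
already set.
\item A replica process alternates between checking \textit{stop} and fairly serving
write requests. When it finds \textit{stop} set, it posts the state of its replica
and serves no further request.
\end{itemize}
After its role ends, each process waits for the posted states of some quorum and
evaluates $\val$ on them. If the result is old, it decides the input of $p_0$. If
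the result is a new write of writer $j$, it decides the input of $p_j$. At any time,
the steps simulated so far lead from $C^*$ to some configuration $C$. Posted states
never change, so all results obtained up to that time lie in $F(C)$.

At least one of $p_0,\dots,p_e$ is correct, as are at least $n-e\ge n-t$ replica
processes. Hence \textit{stop} is eventually set, the states of a quorum are posted,
and every correct process obtains a result.

The input that it needs has been posted. If the result is a new write of writer $j$,
then this write has been invoked, by (L1) and (L2). If the result is old, then by
$(*)$ no $p_j$ with $j\ge1$ has finished its $e$ writes, so \textit{stop} was set by
$p_0$.

Finally, suppose that the inputs of all of $p_0,\dots,p_e$ are selected. For the
last simulated configuration $C$, the set $F(C)$ then contains an old write and $e$
new ones, contrary to $(*)$. Thus at most $e$ values are decided, which contradicts
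Fact~\ref{fact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $k=\kappa(W,n,t)$. Split one quorum into $\rho=\lceil n/t\rceil-1\ge2$ groups of
at most $t$ replicas. Consider a schedule of $k$ rounds. In each round every writer
invokes a write, the $W$ requests are delivered to one group after another, and all
$W$ writes finish. The groups are visited in the order $1,\dots,\rho$ in odd rounds
and in the reverse order in even rounds.

Each round after the first starts with the group at which the previous round ended.
The schedule therefore splits into $k(\rho-1)+1$ segments, each of which changes
replica states in one group only. By \eqref{eq:overlap} and (L2), the index $\lambda$
grows by at most $k-1$ over a segment. By (L1), it ends at $kW$. Hence
\[
 kW\le(k-1)\big(k(\rho-1)+1\big)<k\big((k-1)(\rho-1)+1\big),
\]
and so $W\le(k-1)(\rho-1)$.
\end{proof}

\subsection{Impossibility of Multi-Writer 2-Atomicity}

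For $t=1$ and large $n$, parts (a) and (b) do not exclude $k=2$. We exclude it by
showing that a 2-atomic emulation determines which write comes first.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose that $W\ge2$ and $\kappa(W,n,t)\le2$. Apply Lemma~\ref{lem:passive} with
$k=2$ and $B=6$. Call a schedule \emph{long} if some writer finishes three writes in
it.

\emph{Step 1: The winner of a long schedule.} For a long schedule $\alpha$, let
$G(\alpha)$ be the graph formed by those sets $F(C_j)$ that have two elements,
regarded as edges. By (L2), every edge has the form $\{\pi_{\ell-1},\pi_\ell\}$ with
$1\le\ell\le\lambda_m$.

Consecutive sets $F(C_j)$ and $F(C_{j+1})$ intersect, by \eqref{eq:overlap}. Hence
$\lambda_{j+1}\le\lambda_j+1$, and in case of equality both sets contain
$\pi_{\lambda_j}$. Fix $1\le\ell<\lambda_m$. The indices $j$ with $\lambda_j=\ell$ form
a nonempty interval. The corresponding sets $F(C_j)$ are subsets of
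$\{\pi_{\ell-1},\pi_\ell\}$. The first contains $\pi_{\ell-1}$, the last contains
$\pi_\ell$, and consecutive ones intersect. One of them must therefore be the whole
pair.

Thus $G(\alpha)$ is the path $\pi_0,\pi_1,\dots$ ending at $\pi_{\lambda_m-1}$ or
$\pi_{\lambda_m}$. If a writer finishes three writes, then by (L1) this path visits
the first two of them, in their real-time order. Let $\win(\alpha)$ be the unique
neighbor of $w_0$ in $G(\alpha)$. It is a write invoked in $\alpha$.

\emph{Step 2: The winner is stable.} Extending $\alpha$ only adds edges, so it does
not change the winner.

The \emph{causal order} on the steps of a schedule is generated by the order of the
steps of each process, together with the order between sending and receiving a
message. Let $\alpha'$ arise from $\alpha$ by exchanging two adjacent, causally
unrelated steps. The two sequences of configurations differ in at most one position.
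Let $H$ consist of the edges contributed by the other positions.

Suppose that $x=\win(\alpha)$ and $y=\win(\alpha')$ differ. Then neither $\{w_0,x\}$
nor $\{w_0,y\}$ lies in $H$. So $G(\alpha)$ is $H$ plus the first of these edges, and
$G(\alpha')$ is $H$ plus the second. It follows that $H$ is a path with ends $x$ and
$y$, which $G(\alpha)$ and $G(\alpha')$ traverse in opposite directions. But both
visit two writes of one writer in the same order, a contradiction. Hence
$\win(\alpha)=\win(\alpha')$.

Any two linear extensions of a finite partial order are connected by such exchanges.
So the winner depends only on the steps of a schedule and their causal order.

\emph{Step 3: Consensus.} Let $n+2$ processes, of which at most one crashes, simulate
the replicas and two writers through read/write registers. Every simulated message
carries the causal past of the step that sends it. Each writer process posts its
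input and performs three writes. It then arranges the causal past of its last step,
including that step, into a long schedule. It computes the winner, and announces the
posted input of the winner's writer. Every process decides the first announcement it
sees, and replica processes keep serving.

One writer process and at least $n-1\ge n-t$ replica processes are correct, so an
announcement is made. Let $\alpha$ be the schedule of all simulated steps. The
schedule used for an announcement is downward closed in the causal order of
$\alpha$, so it is a prefix of a linear extension of this order. By Step 2 its winner
is $\win(\alpha)$. All announcements therefore agree, which contradicts
Fact~\ref{fact}.
\end{proof}

\subsection{Numerical Results and Discussions}

\begin{corollary}\label{cor}
Let $1\le t<n/2$ and $\kappa=\kappa(W,n,t)$.
\begin{enumerate}
\item $\kappa\le2$ if and only if $W=1$.
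\item If $n>2Wt$, and either $t\ge W$ or $W=2$, then $\kappa=W+1$.
\item If $n\le3t$, then $W+1\le\kappa\le\lfloor(5W-1)/2\rfloor$.
\item If $t\ge W$, then $W+1+\lfloor Wt/n\rfloor\le\kappa\le W+1+9Wt/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only the last upper bound is not immediate from Theorems~\ref{thm:upper}
and~\ref{thm:lower}. If $n\le6t$, Rule A gives $\kappa-W-1\le3W/2\le9Wt/n$. If
$n>6t$, Rule B gives $\kappa-W-1\le4Wt/(n-3t)\le8Wt/n$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Bounds on the staleness $k$. The last column uses two-round-trip writes.}
\label{tab}
\medskip
\begin{tabular}{|ccc||c|c||c|}
\hline
$W$&$n$&$t$&lower bound&Algorithm~\ref{alg}&\cite{AAB06} over 2AM\\ \hline\hline
1&3&1&2&2&2\\
2&3&1&3&4&5\\
2&5&1&3&3&5\\
3&19&3&4&4&8\\
5&3&1&6&12&14\\
5&11&5&8&12&14\\
5&51&5&6&6&14\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} evaluates the bounds. For $t\ge W$, staleness has two parts. The part
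$W+1$ remains however many replicas are added. The other part is of order $Wt/n$, up
to rounding. It is present when $n\le Wt$ and absent when $n>2Wt$.

\section{Related Work}\label{sec:related}

Three lines of work bear on our results.

\emph{Fast atomic registers.} Quorum emulations go back to Attiya, Bar-Noy and Dolev
\cite{ABD}, and to Lynch and Shvartsman \cite{LS} for several writers. Our write can
be seen as a two-phase quorum write whose second phase travels with the first phase
of the next write. Dutta \emph{et al.}\ \cite{DGLV} determined when a single-writer
atomic register can be fast, and ruled out fast multi-writer atomic registers. Huang,
Huang and Wei \cite{HHW} ruled out one-round-trip writes for multi-writer atomic
registers even when reads are slower. These impossibility results concern $k=1$.
Panda, Shenker, Toueg and Zhang \cite{PSTZ} use a cyclic chain of indistinguishable
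schedules to show that timestamps need three message delays if every process may
request them and two may crash.

\emph{Bounded staleness.} The notion of $k$-atomicity is due to Aiyer, Alvisi and
Bazzi \cite{AAB05}. In \cite{AAB06} they use vector timestamps, computed by reading
before each write, to turn single-writer $k$-atomic registers into a
$((2W-1)(k-1)+W)$-atomic register with $W$ writers. They also prove a lower bound of
$(2W-1)(k-1)+1$ for protocols built over a single-writer $k$-quorum system. For
$k=2$ these bounds are $3W-1$ and $2W$. Rule B can go below $2W$ because it is not
such a layered construction: it counts how many replicas have seen each write.
Theorem~\ref{thm:lower}, in turn, assumes no layering. The papers \cite{WHCL,OHWL}
combine worst-case bounds with estimates of how often atomicity fails.

\emph{Proof techniques.} Several ingredients are classical. The arrival orders in the
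proof of Theorem~\ref{thm:lower}(a) form a Condorcet cycle. The score $S$ is a
truncated Borda count, and Rule A rests on the usual averaging argument for
tournaments. Exchanging independent steps is the basic tool of \cite{FLP}. The
pigeonhole step of Lemma~\ref{lem:passive} is in the spirit of the Ramsey arguments
that remove the dependence of an algorithm on process identifiers \cite{NS}.

\section{Conclusion and Future Work}\label{sec:concl}

One round-trip per operation is enough for bounded staleness with any number of
writers, as long as a majority of the replicas is correct. For deterministic
algorithms with arbitrarily many readers, the bound 2 of \cite{WHCL} cannot be kept
beyond one writer. When $t\ge W$ and $n>2Wt$, its exact replacement is $W+1$.

Three questions remain. The first is the exact value of $\kappa$ outside this range.
For $n=2t+1$ and $t\ge W$ our bounds are about $3W/2$ and $5W/2$, and when $t$ is much
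smaller than both $W$ and $n$ they are not within a constant factor. The second is how
few readers suffice for the lower bounds. The third is how often
Algorithm~\ref{alg} returns stale values under a stochastic workload.

\end{document}
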